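\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\E_\theta}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\indiq}{\mathbf{1}}

\begin{document}
\title[Efficient inference from one individual]{Efficient inference for an interacting system of Hawkes processes from one observed individual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ subcritical Hawkes processes which interact through hidden i.i.d.\ Bernoulli($p$) links, with unknown baseline $\mu$ and unknown kernel $\phi$. When $K$ of them are observed up to time $t$, Liu estimated $p$ with an error of about $\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac N{K\sqrt t}$, for $K$ at least of order $\log N$. We prove that a single individual, observed for a time polynomial in $N$, allows one to estimate $p$ as precisely as if the whole graph were given: $N(\hat p-p)$ converges in law to $\mathcal N(0,p(1-p))$. The rate and the variance are optimal. The estimator does not use $N$, and recovers it exactly. We also improve Liu's bound for all $K,N,t$ by an explicit estimator, whose error decreases to $1/\sqrt{NK}$ instead of $1/\sqrt K$.
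\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Motivation}
A recording of a large network usually covers very few of its units, and one would like to know how much it says about the connectivity of the rest. For Hawkes processes on an Erd\H os--R\'enyi graph, Delattre and Fournier \cite{DF} estimated the connection probability $p$ from all $N$ processes. Liu \cite{L} extended their method to $K\le N$ observed processes. Central limit theorems for that estimator were proved by Liu \cite{L2} and by Liu, Xu and Zhang \cite{LXZ}; they show that its error for long times is really of order $K^{-1/2}$. Chevallier, L\"ocherbach and Ost \cite{CLO} obtained a similar rate for fully observed binary chains. The toy models in \cite{L,CLO} suggest that these rates are nearly optimal. The size of a partly hidden system has been studied in other models by Haehne et al.\ \cite{HCPT} and, from one unit, by De Lellis and Porfiri \cite{DP}.

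\subsection{Model}
Individual $j$ influences individual $i$ when $\theta_{ij}=1$. Everybody acts spontaneously at rate $\mu$. In addition, an action of $j$ at time $s$ triggers actions of $i$ at rate $N^{-1}\theta_{ij}\phi(\cdot-s)$. We write $Z^{i,N}_t$ for the number of actions of $i$ in $[0,t]$ and $\Lambda=\int_0^\infty\phi$. Only the individuals $1,\dots,K$ are observed.

\subsection{Main goals}
We study the subcritical case $\Lambda p<1$. If $N$ is known and $\phi$ has a moment of order $q>3$, the main subcritical theorem of \cite{L} gives an estimator of $(\mu,\Lambda,p)$ whose error exceeds $\varepsilon\in(0,1)$ with probability at most
\begin{equation}\label{liu}
\frac C\varepsilon\Big(\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac{N\,t^{2/(q+1)}}{K\sqrt t}\Big)+CNe^{-cK}.
\end{equation}
Our first goal is to find the best precision for long times. It turns out to be $1/N$ for every $K\ge1$, with the same constant as when $\theta$ is observed, and it is reached in polynomial time. Our second goal is a bound that improves \eqref{liu} at all times. The supercritical case of \cite{L} is not considered.

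\begin{remark}
Several tools are borrowed. We use the cluster representation of Hawkes and Oakes \cite{HO}, the tree expansion of cumulants of Jovanovi\'c, Hertz and Rotter \cite{JHR}, and the orthogonal decomposition of subgraph counts \cite{J}. Achab et al.\ \cite{A} match integrated cumulants in order to avoid estimating the kernel. The statistics $\cE,\cV$ and the map $\Xi$ below are variants of those in \cite{DF,L}. Dahmen et al.\ \cite{D} relate the dispersion of covariances to that of the couplings, and the recovery of atoms from moments is Prony's method, see \cite{Li}.
\end{remark}

\section{Main results}
\subsection{Setting}
Let $(\theta_{ij})_{i,j\le N}$ be i.i.d.\ Bernoulli($p$), $p\in(0,1]$, and put $\bar\theta_N=N^{-2}\sum_{i,j}\theta_{ij}$. Given $\theta$, the counting processes $Z^{i,N}$ start from $0$, have no common jumps, and have intensities
$$\lambda^{i,N}_t=\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_{[0,t)}\phi(t-s)\,dZ^{j,N}_s,$$
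where $\phi\ge0$ is measurable; see \cite[Proposition 1]{DF}. We write $Z^i(I)$ for the number of actions of $i$ in $I$, and $\Et$ for expectation given $\theta$.

\subsection{Assumptions}
For $q\ge1$, we use the condition of \cite{DF,L}:
\begin{equation}\tag{$H(q)$}
\mu>0,\qquad \Lambda p\in(0,1),\qquad \int_0^\infty s^q\phi(s)\,ds<\infty.
\end{equation}
We set $a=\Lambda p$ and $m=\mu/(1-a)$. Constants $c,C>0$ may depend on $p,\mu,\phi,q$ and on the order of the cumulants involved, but not on $K,N,t$.

\subsection{The result for one individual}
Let $d\ge2$ be an integer, $\Delta=t^{1/(4d)}$ and $M=\lfloor t/(2\Delta)\rfloor$. With $I_l=(t/2+(l-1)\Delta,\,t/2+l\Delta]$, define the empirical factorial cumulants $g_n$ by
\begin{equation}\label{gn}
\log\Big(\frac1M\sum_{l=1}^M(1+x)^{Z^1(I_l)}\Big)=\Delta\sum_{n\ge1}g_n\frac{x^n}{n!}.
\end{equation}
They depend only on the path of individual $1$ on $[0,t]$.

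\begin{theorem}\label{one}
There exist an absolute constant $d$ and an estimator $(\hat N,\hat\mu,\hat\Lambda,\hat p)$, which is a fixed function of $(g_1,\dots,g_d)$, with the following property. Assume $H(1)$ and $p<1$. If $N\to\infty$ and $t=t_N\ge N^{4d+1}$, then $P(\hat N=N)\to1$ and
$$N\big(|\hat\mu-\mu|+|\hat\Lambda-\Lambda|+|\hat p-\bar\theta_N|\big)\longrightarrow0\quad\text{in probability}.$$
In particular, $N(\hat p-p)$ converges in law to $\mathcal N(0,p(1-p))$.
\end{theorem}

\begin{remark}
The estimator is defined in Section \ref{defest}. It is available for every $K\ge1$ and is asymptotically efficient, see Section \ref{opt}. The constant $d$ comes from Hilbert's basis theorem. It depends on no parameter of the model, but we have not computed it, and we do not claim that the time $N^{4d+1}$ is optimal.
\end{remark}

\subsection{The result for a subsample}\label{sub}
Here $K\ge2$, and $N$ and $q$ are known, as in \cite{L}. We set
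$$\delta=\Big(\frac N{K\sqrt t}\Big)^{\frac{2q}{2q+1}},\qquad
r=\delta+\frac1{\sqrt{NK}}+\min\Big\{\frac1{\sqrt K}+\frac N{t\sqrt K},\ K\delta^2\Big\}.$$
Let $\tau=t/10$, $\Delta_*=\delta^{-1/q}$ and $W_l=((2l-1)\tau,2l\tau]$ for $l=1,\dots,5$. View $W_l$ as a circle of length $\tau$. For $s,s'\in W_l$, let $\chi_l(s,s')$ be $1$ if their distance on this circle is at most $\Delta_*$, $-1$ if it lies in $(\Delta_*,2\Delta_*]$, and $0$ otherwise. Put $K'=\lfloor K/2\rfloor$,
\begin{gather*}
Y^l_i=\frac{Z^i(W_l)}\tau,\qquad X^l_{ij}=\frac N\tau\iint_{W_l^2}\chi_l(s,s')\,dZ^{i,N}_s\,dZ^{j,N}_{s'},\qquad \cE=\frac1K\sum_{i\le K}Y^1_i,\\
\cV=\frac N{2K'}\sum_{i\le K'}\prod_{l=1}^2(Y^l_{2i}-Y^l_{2i-1}),\qquad
\cM_n=\binom K2^{-1}\sum_{i<j\le K}\prod_{l=1}^nX^l_{ij}\quad(0\le n\le5).
\end{gather*}
Let $\check v=\cV$ if $K\delta^2>\frac1{\sqrt K}+\frac N{t\sqrt K}$, and $\check v=(\cM_2-\cM_1^2)/2$ otherwise. We also introduce
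$$\Xi(u,v,x)=\Big(u(1-x),\ x+\frac v{u^2x},\ \frac{u^2x^2}{u^2x^2+v}\Big),\qquad G(x)=\frac1{(1-x)^2}-1-2x.$$
Note that $G$ is a diffeomorphism from $(0,1)$ onto $(0,\infty)$.

If $K\delta\le1$ and $\check v>K^{-1/2}$, we solve $\sum_{k=0}^2b_k\cM_{j+k}=-\cM_{j+3}$, $j=0,1,2$, and set
\begin{equation}\label{prony}
\check\Lambda=\frac{\sqrt{b_2^2/3-b_1}}{\cE},\quad \check a=G^{-1}\Big(-\frac{b_2}{3\cE}-\check\Lambda\Big),\quad \check p=\frac{\check a}{\check\Lambda},\quad\check\mu=\cE(1-\check a).
\end{equation}
Otherwise we set
\begin{equation}\label{plain}
(\check\mu,\check\Lambda,\check p)=\Xi\big(\cE,\ \check v,\ 1-(1+\cM_1/\cE)^{-1/2}\big).
\end{equation}
Throughout the paper, an estimator is set to $0$ when its definition is meaningless.

\begin{theorem}\label{many}
Assume $H(q)$ for some $q\ge3$. For all $2\le K\le N$, $t\ge1$ and $\varepsilon\in(0,1)$,
$$P\big(|(\check\mu,\check\Lambda,\check p)-(\mu,\Lambda,p)|\ge\varepsilon\big)\le\frac{Cr}\varepsilon+Ce^{-cK^2}.$$
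\end{theorem}

\begin{remark}
Since $\delta\le Nt^{1/(4q+2)}/(K\sqrt t)$, this bound is never larger than a constant times \eqref{liu}. It requires no relation between $K$ and $\log N$. For large $q$, and up to small powers, $r$ is of order
$$\frac{N^2}{Kt}\ \text{ if }\frac{N^2}{\sqrt K}\le t\le N^2,\qquad \frac N{K\sqrt t}\ \text{ if }N^2\le t\le\frac{N^3}K,\qquad\frac1{\sqrt{NK}}\ \text{ if }t\ge\frac{N^3}K,$$
while the rate in \eqref{liu} stays above $K^{-1/2}$. For $K\ll N$ it even falls below $1/K$, the precision obtained by counting the links between observed individuals.
\end{remark}

The term $N/(K\sqrt t)$ is not necessary for consistency either, because the system starts from rest. Let $\tilde\mu=K^{-2/3}\sum_{i\le K}Z^i([0,K^{-1/3}])$.

\begin{prop}\label{short}
Assume $H(3)$. For all $2\le K\le N$, $t\ge1$ and $\varepsilon\in(0,1)$,
$$P\big(|\Xi(\cE,\cV,1-\tilde\mu/\cE)-(\mu,\Lambda,p)|\ge\varepsilon\big)\le\frac C\varepsilon\Big(K^{-1/3}+\int_0^{K^{-1/3}}\phi+\frac N{t\sqrt K}\Big).$$
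\end{prop}

\section{On the choice of the estimators}
This section is informal and is not used in the proofs.

\subsection{One individual}
The statistic $N^{n-1}g_n$ estimates a weighted count of the family trees that contain $n$ actions of individual $1$. One action of a neighbour may trigger several of them. Each costs a factor $\Lambda$, while the link costs $p$ only once. This is what separates $p$ from $\Lambda$.

These counts are random. Their fluctuations of order $N^{-1/2}$ come from three numbers: the in-degree of $1$, its out-degree and its number of reciprocal links. Those of order $N^{-1}$ come from the link densities between four groups of individuals. The same finitely many quantities appear for all $n$, so we treat them as unknowns. They cannot all be identified, but enough cumulants identify the combination $\bar\theta_N$.

\subsection{A subsample}
One has $\cE\simeq m$, $\cV\simeq v:=m^2\Lambda^2p(1-p)$ and
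$$X^l_{ij}\simeq m\big(G(a)+\Lambda(\theta_{ij}+\theta_{ji})\big)+\text{noise}.$$
The noises in different windows are almost independent, so the $\cM_n$ estimate the moments of a law with three atoms. The weights of these atoms fluctuate at order $1/K$. Their positions are more stable, and \eqref{prony} uses only the positions.

\section{Optimality of the rate and of the variance}\label{opt}
Fix $\mu$ and $\phi$, and write $P_{p'}$ for the law of the model with parameter $p'$.

\begin{prop}
Assume $H(1)$ and $p<1$. Let $\tilde p_N$ be any estimator, possibly using $N,\mu,\phi$, the matrix $\theta$ and all the paths on $[0,\infty)$. For every $x>0$,
$$\lim_{A\to\infty}\liminf_{N\to\infty}\sup_{|p'-p|\le A/N}P_{p'}\big(N|\tilde p_N-p'|>x\big)\ge P\big(|\mathcal N(0,p(1-p))|>x\big).$$
Equality holds for the estimator of Theorem \ref{one}.
\end{prop}

\begin{proof}
The law of the paths given $\theta$ does not involve $p$. The likelihood ratios are therefore those of $N^2$ Bernoulli variables, and the model is locally asymptotically normal with rate $N$ and information $1/(p(1-p))$. The inequality is the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} for the loss $\indiq_{\{|\cdot|>x\}}$. If $p_N=p+O(1/N)$, then $P_{p_N}$ is contiguous to $P_p$, so $N(\hat p-\bar\theta_N)\to0$ under $P_{p_N}$ too. The central limit theorem for $\bar\theta_N$ gives the equality.
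\end{proof}

\section{Analysis of the random matrix along trees}
\subsection{Some notations}
Fix $p_1>p$ with $\Lambda p_1<1$, and let
$$\Omega_N=\Big\{\max_j\sum_i\theta_{ij}\le Np_1\Big\},\qquad\|X\|_\Omega=\E[\indiq_{\Omega_N}X^2]^{1/2}.$$
Hoeffding's inequality gives $P(\Omega_N^c)\le Ne^{-cN}$.

Let $\cT_n$ be the set of finite rooted trees, up to isomorphism, in which $n$ distinct vertices carry the labels $1,\dots,n$ and every vertex without children is labelled. The other vertices are \emph{free}, and an edge is free if both its ends are. For $T\in\cT_n$, let $b$ be the number of free vertices, $e=b+n-1$ the number of edges and $e_0$ the number of free edges.

Given $\bi\in\{1,\dots,N\}^n$, a \emph{placement} is a map $\sigma$ from the vertices to $\{1,\dots,N\}$ that sends label $k$ to $i_k$. It is \emph{regular} if its values at free vertices are distinct and avoid $i_1,\dots,i_n$. We denote by $\langle\cdot\rangle$ the average over all $N^b$ placements. An edge $f$ with parent $\mathsf u$ and child $\mathsf v$ carries the entry $\theta_f=\theta_{\sigma(\mathsf v)\sigma(\mathsf u)}$. Let $\Pi(\sigma)$ be the product of the $\theta_f$ over the free edges, and $w(\sigma)$ the product over the other edges. We set
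\begin{gather*}
h_{\bi}(T)=\langle w\Pi\rangle,\qquad h^0_{\bi}(T)=p^{e_0}\langle w\rangle,\\
\kappa_{\bi}=\mu\sum_{T\in\cT_n}\Lambda^eh_{\bi}(T),\qquad\kappa^0_{\bi}=\mu\sum_{T\in\cT_n}\Lambda^eh^0_{\bi}(T).
\end{gather*}

\subsection{Averaging the free edges}
\begin{lemma}\label{count}
There are at most $C(1+b)^{2n}$ trees in $\cT_n$ with $b$ free vertices, and they satisfy $|e_0-b|\le C$. Moreover $h^0_{\bi}(T)\le Cp^b$ and, on $\Omega_N$, $h_{\bi}(T)\le Cp_1^b$. In particular, for every $k$,
\begin{equation}\label{sum}
\sum_{T\in\cT_n}(1+b)^k\Lambda^ep_1^b<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Suppressing the free vertices with exactly one child leaves a tree with at most $2n-1$ vertices. One recovers $T$ from the number of vertices suppressed directly above each of them, which gives the count. A vertex has at most $n$ children, so at most $n(n+1)$ edges are not free. This gives the bounds on $e_0$ and $h^0$.

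To bound $h$, drop the factors of the edges whose child is labelled. Order the free vertices so that ancestors come first, and average over their values in the reverse order. On $\Omega_N$, each free vertex other than the root contributes at most $p_1$.
\end{proof}

\begin{lemma}\label{avg}
We have $\|h_{\bi}(T)-h^0_{\bi}(T)\|_\Omega\le C(1+b)^2p_1^b/N$. Consequently $\|\kappa_{\bi}-\kappa^0_{\bi}\|_\Omega\le C/N$.
\end{lemma}

\begin{proof}
By Lemma \ref{count}, we may assume $b^2\le pN/2$. In an irregular placement, some free vertex takes the value of an earlier free vertex or of a labelled vertex. There are at most $b^2+nb$ such constraints. In the preceding proof, a constraint replaces the factor of that vertex by at most $1/N$. Irregular placements thus contribute at most $C(1+b)^2p_1^b/N$ to $h$ on $\Omega_N$, and also to $h^0$.

Let $\sigma,\sigma'$ be regular. Then $w(\sigma),w(\sigma')$ involve only entries with an index among $i_1,\dots,i_n$, while $\Pi(\sigma)$ and $\Pi(\sigma')$ are each products of $e_0$ distinct entries with no such index. Suppose these two products share exactly $k$ entries. Their covariance is $0$ if $k=0$, and lies in $[0,p^{2e_0-k}]$ otherwise. When $k\ge1$, the shared entries form a forest, so $\sigma$ and $\sigma'$ share at least $k+1$ free values. This happens for a fraction at most $(b^2/N)^{k+1}$ of the pairs. Hence
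$$\E\big[\langle\indiq_{\rm regular}\,w\,(\Pi-p^{e_0})\rangle^2\big]\le\sum_{k\ge1}p^{2e_0-k}(b^2/N)^{k+1}\le Cp^{2b}b^4/N^2.$$
The last assertion follows from \eqref{sum}.
\end{proof}

\section{Some auxiliary measures}
Given $\theta$, the system is a Poisson process of families \cite{HO}. Ancestors of each type arrive at rate $\mu$ on $[0,\infty)$. A point of type $j$ at time $s$ has children of type $i$ according to a Poisson process of intensity $N^{-1}\theta_{ij}\phi(\cdot-s)$.

For $A\subset[0,\infty)^n$, let $\gamma_{\bi}(A)$ be the $\Et$-expected number of $n$-tuples of distinct points of one family with types $\bi$ and times $(s_1,\dots,s_n)\in A$. Let $c_{\bi}(A)$ be the same quantity when the points need not be distinct. As for any Poisson cluster process \cite[Section 6.3]{DV}, the $\gamma_{\bi}$ are the factorial cumulant measures and the $c_{\bi}$ are the cumulant measures. In particular, a factorial moment measure is the sum, over the partitions of its arguments, of the products of the corresponding measures $\gamma$.

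\begin{lemma}\label{cum}
Assume $H(q)$ for some $q\ge1$. On $\Omega_N$, the following hold for all Borel sets $J$ and all $s_0,\ell>0$.

(i) $\gamma_{\bi}(s_1\in J)\le C|J|N^{1-n}$ and $c_{\bi}(s_1\in J)\le C|J|N^{1-\#\{i_1,\dots,i_n\}}$.

(ii) $\gamma_{\bi}(s_1\in J,\ \max_k|s_k-s_1|>\ell)\le C|J|N^{1-n}\ell^{-q}$.

(iii) $\gamma_{\bi}((s_0,s_0+\ell]^n)=\ell N^{1-n}(\kappa_{\bi}(\ell)+O(s_0^{-q}))$, where $\kappa_{\bi}(\ell)=\kappa_{\bi}+O(1/\ell)$ does not depend on $s_0$.

(iv) $\gamma_i$ has density $\kappa_i-\rho_i(s)$ with $0\le\rho_i(s)\le Cs^{-q}$. This density also equals $\mu+O(\int_0^s\phi)$.
\end{lemma}

\begin{proof}
Distinct points of one family span, with their ancestors, a tree of $\cT_n$. Such a tree has no nontrivial automorphism. Applying Mecke's formula generation by generation, we get as in \cite{JHR}
$$\gamma_{\bi}(A)=\mu N^{1-n}\sum_{T\in\cT_n}\Lambda^eh_{\bi}(T)\int_0^\infty P\big((s+D_1,\dots,s+D_n)\in A\big)\,ds.$$
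Here the edges carry i.i.d.\ delays of density $\phi/\Lambda$, and $D_k$ is the total delay from the root to label $k$. The power of $N$ is $N^{b-e}$. We have $\E[\max_kD_k^q]\le Ce^q$, so \eqref{sum} allows us to sum all the following bounds over $T$.

The first part of (i) and (ii) follow from Fubini's theorem and Markov's inequality. For $c_{\bi}$, split according to which points coincide; points of different types never do. For (iii), the integral over $s\in\mathbb R$ is $\E[(\ell-\max_kD_k+\min_kD_k)_+]=\ell+O(e)$, and the part $s<0$ is at most $\ell P(D_1>s_0)$. For (iv), the density is $\mu\sum_T\Lambda^eh_i(T)P(D_1\le s)$, and $P(D_1\le s)\le\Lambda^{-1}\int_0^s\phi$ when $e\ge1$.
\end{proof}

\section{Matrix analysis for one individual}
In Sections 7 to 9, we assume $p<1$ and take $\bi=(1,\dots,1)$. We write $h(T)$, $\kappa^{(n)}$, $\gamma^{(n)}$ for $h_{\bi}(T)$, $\kappa_{\bi}$, $\gamma_{\bi}$.

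\subsection{A block model}
A \emph{class} is an element $\alpha=(\alpha_1,\alpha_2)$ of $\{0,1\}^2$. Let $\iota\in\{0,1\}$. We call $\eta=(\mu,\Lambda,\pi,B)$ \emph{admissible} if $\mu,\Lambda>0$, if $\pi$ is a positive probability vector on the classes, and if $B=(B_{\beta\alpha})$ has entries in $(0,1/\Lambda)$. We put $p(\eta)=\sum_{\alpha,\beta}\pi_\alpha\pi_\beta B_{\beta\alpha}$.

Give the free vertices of $T$ i.i.d.\ classes of law $\pi$. Give an edge the weight
\begin{itemize}
\item $B_{\beta\alpha}$, from a free parent of class $\alpha$ to a free child of class $\beta$;
\item $\alpha_1$, from a free parent of class $\alpha$ to a labelled child;
\item $\beta_2$, from a labelled parent to a free child of class $\beta$;
\item $\iota$, between two labelled vertices.
\end{itemize}
Let $h(T;\iota,\pi,B)$ be the expected product of the weights, and
$$k_n(\iota,\eta)=\mu\sum_{T\in\cT_n}\Lambda^eh(T;\iota,\pi,B).$$
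By Lemma \ref{count}, this series of polynomials converges uniformly in a complex neighbourhood of each admissible point. So $k_n$ is analytic in $\eta$.

Let $\pi(p)$ be the law of two independent Bernoulli($p$) variables. A \emph{base point} is an admissible $\eta$ with $\pi=\pi(p)$ and $B\equiv p$, for some $p\in(0,1)$. The base point of the true parameters is denoted by $\eta_0$.

The class of individual $j$ is $(\theta_{1j},\theta_{j1})$. Let $\pi^N$ be the vector of class frequencies. Let $B^N_{\beta\alpha}$ be the mean of $\theta_{ij}$ over $i$ of class $\beta$ and $j$ of class $\alpha$, or $p$ if there is no such pair. Then $\eta_N=(\mu,\Lambda,\pi^N,B^N)$ satisfies $p(\eta_N)=\bar\theta_N$. Conditioning on the first row and column of $\theta$, we see that
\begin{equation}\label{blocks}
\E\big[(\pi^N_\alpha\pi^N_\beta(B^N_{\beta\alpha}-p))^2\big]\le C/N^2.
\end{equation}
Since $\pi^N=\pi(p)+O_P(N^{-1/2})$, it follows that $B^N=p+O_P(1/N)$.

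\subsection{An expansion beyond the order $1/N$}
For a tree $T$ and a placement $\sigma$, set
$$\varrho(\sigma)=w(\sigma)\Big[\Pi(\sigma)-p^{e_0}-p^{e_0-1}\sum_{f\text{ free}}(\theta_f-p)\Big].$$
A \emph{simple pattern} prescribes either that one free vertex has value $1$, or that two free vertices have the same value, and forbids all other coincidences. There are $b+\binom b2$ of them. The quantity $\E[\varrho(\sigma)\mid\theta_{11}=\iota]$ is a polynomial in $p$ that depends only on the pattern of $\sigma$. Let $R_T(\iota,p)$ be its sum over the simple patterns.

For such a pattern, deleting the edges at one vertex leaves at least $e_0-n-1$ distinct entries in $\Pi(\sigma)$, none equal to $\theta_{11}$. Hence $|R_T|\le C(1+b)^3p^b$, locally uniformly in $p$. The function
$$R_n(\iota,\mu,\Lambda,p)=\mu\sum_{T\in\cT_n}\Lambda^eR_T(\iota,p)$$
is therefore continuous on $\{0<p<1,\ \Lambda p<1\}$.

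\begin{lemma}\label{second}
For each $n$,
$$\kappa^{(n)}=k_n(\theta_{11},\eta_N)+N^{-1}R_n(\theta_{11},\mu,\Lambda,p)+o_P(1/N).$$
\end{lemma}

\begin{proof}
Step 1: Write $h=h^0+h^1+\langle\varrho\rangle$, where $h^1=p^{e_0-1}\langle w\sum_{f\text{ free}}(\theta_f-p)\rangle$. The factor $w(\sigma)$ depends only on the classes of the values of $\sigma$. Given these classes, the average of a free entry $\theta_f$ is the corresponding entry of $B^N$. So $h^0$ is the value of $B\mapsto h(T;\theta_{11},\pi^N,B)$ at $B\equiv p$, and $h^1$ is its differential there, applied to $B^N-p$. Taylor's formula gives
$$\mu\sum_T\Lambda^e(h^0+h^1)=k_n(\theta_{11},\eta_N)+O_P(N^{-2}).$$
Also $\|h^1\|_\Omega\le C(1+b)p^b/N$ by \eqref{blocks}. With Lemma \ref{avg}, this yields
$$\|N\langle\varrho\rangle-R_T(\theta_{11},p)\|_\Omega\le C(1+b)^3p_1^b.$$
By \eqref{sum} and dominated convergence, it remains to show that the left side tends to $0$ for each fixed $T$.

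Step 2: Fix $T$, so that $\varrho$ is bounded. We have $\varrho=w\sum_Ap^{e_0-|A|}\prod_{f\in A}(\theta_f-p)$, where $A$ runs over the sets of at least two free edges. For regular $\sigma,\sigma'$, it follows that $\E[\varrho(\sigma)\varrho(\sigma')]=0$ unless they share two free entries, and thus three free values. So regular placements contribute $O(N^{-3/2})$ to $\langle\varrho\rangle$ in $L^2$. Irregular placements whose pattern is not simple form a fraction $O(N^{-2})$.

Each simple pattern has frequency $N^{-1}+O(N^{-2})$. Given $\theta_{11}$, the variables $\varrho(\sigma)$ and $\varrho(\sigma')$ are independent when the ranges of $\sigma$ and $\sigma'$ meet only at $1$. This fails for a fraction $O(1/N)$ of the pairs with the given pattern. The mean of $\varrho$ over the pattern is thus within $O(N^{-1/2})$, in $L^2$, of its expectation given $\theta_{11}$. Summing over the patterns ends the proof.
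\end{proof}

\subsection{Identifiability}
To account for the unknown $N$, we add a scale $\nu>0$ and put $\Phi_n(\nu,\iota,\eta)=\nu^{1-n}k_n(\iota,\eta)$. The next lemma is the key step.

\begin{lemma}\label{ident}
There is an absolute constant $d\ge2$ such that $\Phi=(\Phi_1,\dots,\Phi_d)$ has the following properties.

(i) $\Phi$ is injective on the set of $(\nu,\iota,\eta)$ for which $\eta$ is a base point.

(ii) At such a point, let $(\dot\nu,\dot\mu,\dot\Lambda,\dot\pi,\dot B)$, with $\sum_\alpha\dot\pi_\alpha=0$, lie in the kernel of the differential of $\Phi$. Let $\dot p=\sum\pi_\alpha\pi_\beta\dot B_{\beta\alpha}$ be the corresponding derivative of $p(\eta)$. Then $\dot\nu=\dot\mu=\dot\Lambda=\dot p=0$. If all entries of $\dot B$ are equal, then also $\dot B=0$ and $\dot\pi=0$.
\end{lemma}

\begin{proof}
Step 1: We compute $\Psi(x)=\sum_{n\ge1}\Phi_nx^n/n!$. Suppose first that $\nu=1$. Give each tree its weight above, multiplied by $\Lambda^e$. Let $X$ be the exponential generating function of the trees with a labelled root, and $F_\alpha-1$ that of the trees with a free root of given class $\alpha$. Splitting a tree at its root gives, with $u=\Lambda X$,
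\begin{equation}\label{F}
F_\alpha=\exp\Big(\alpha_1u+\Lambda\sum_\beta\pi_\beta B_{\beta\alpha}(F_\beta-1)\Big),\qquad X=xe^{\iota u+S},\qquad\Psi=\mu(X+y),
\end{equation}
where $y=\sum_\alpha\pi_\alpha(F_\alpha-1)$ and $S=\Lambda\sum_\beta\pi_\beta\beta_2(F_\beta-1)$. The matrix $Q=I-\Lambda(\pi_\beta B_{\beta\alpha})_{\alpha,\beta}$ is invertible. So \eqref{F} determines the coefficients recursively, and by the implicit function theorem the solution is analytic in $(x,\eta)$ near $x=0$.

From now on we regard $F_\alpha,y,S$ as functions of $u$, through the first equation of \eqref{F}. For general $\nu$, the graph of $\Psi$ is then parametrized by
\begin{equation}\label{curve}
\Psi=c_1u+c_2y,\qquad x=u\,e^{c_3-\iota u-S},
\end{equation}
where $c_1=\nu\mu/\Lambda$, $c_2=\nu\mu$ and $c_3=\log(\nu/\Lambda)$. The map $(\nu,\mu,\Lambda)\mapsto(c_1,c_2,c_3)$ is a diffeomorphism. At a base point,
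\begin{equation}\label{base}
F_\alpha=e^{\alpha_1u+ay},\qquad S=ay,\qquad(1+y)e^{-ay}=1-p+pe^u.
\end{equation}
The function $(1+y)e^{-ay}$ has a positive derivative on $[-1,0]$. Hence $y$ is an analytic function of $e^u$ near $[0,1]$, and $y'=dy/du>0$. As $u\to-\infty$, $y=y_0+y_1e^u+O(e^{2u})$ with $y_0\in(-1,0)$ and $y_1>0$.

Step 2: We prove (i) for the whole sequence $(\Phi_n)_{n\ge1}$. By \eqref{curve}, $x$ extends to a real analytic function of $\Psi\in(-\infty,0]$, which is determined by this sequence. Put $c_0=c_2y_0$ and $z=(\Psi-c_0)/c_1=u+\Lambda(y-y_0)$. Then $u=z-\Lambda y_1e^z+O(e^{2z})$ as $z\to-\infty$, so
\begin{equation}\label{asym}
\log|x|=\big[\log|z|-\iota z+c_3-ay_0\big]+\Lambda y_1e^z\Big(\iota-p-\frac1z\Big)+O(e^{2z}).
\end{equation}
In particular $\log|x|=-(\iota/c_1)\Psi+\log|\Psi|+\mathrm{const}-c_0/\Psi+O(\Psi^{-2})$. This determines $\iota$, $c_0$, and the bracket in \eqref{asym} as a function of $\Psi$. The rest of \eqref{asym} is therefore determined too. Its exponential decay rate gives $c_1$, hence $z$. The ratio of its two leading coefficients gives $\iota-p$, hence $p$.

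Now $ay_0=pc_0/c_1$ is known, and $1+y_0=(1-p)e^{ay_0}$ gives $y_0$. We obtain in turn $a$, $\Lambda=a/p$, $c_2=\Lambda c_1$ and, from the bracket, $c_3$.

Step 3: We prove (ii) for the whole sequence. Dots denote derivatives in the given direction, at fixed $u$. Differentiating \eqref{F} at the base point,
\begin{align}
\dot F_\alpha&=F_\alpha\Big(\dot\Lambda py+a\dot y+\Lambda\sum_\beta\pi_\beta\dot B_{\beta\alpha}(F_\beta-1)\Big),\label{dF}\\
(1-a-ay)\dot y&=\sum_\alpha\dot\pi_\alpha F_\alpha+\dot\Lambda py(1+y)+\Lambda\sum_{\alpha,\beta}\pi_\alpha\pi_\beta\dot B_{\beta\alpha}F_\alpha(F_\beta-1).\label{dy}
\end{align}
So $\dot y$ and $\dot S$ are also analytic functions of $e^u$ near $[0,1]$. By assumption the variation of $\Psi$ at fixed $x$ vanishes, that is $\dot\Psi\,\partial_ux=\dot x\,\partial_u\Psi$. By \eqref{curve}, this reads
$$(\dot c_1u+\dot c_2y+c_2\dot y)\big(1-u(\iota+ay')\big)=u(c_1+c_2y')(\dot c_3-\dot S).$$
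This identity extends analytically to all $u<0$. It has the form $\sum_{j=0}^2u^jH_j(e^u)=0$, with $H_j$ analytic near $[0,1]$. All the $H_j$ must vanish: otherwise, dividing by the lowest power of $e^u$ that occurs would give a nonzero polynomial in $u$ tending to $0$ at $-\infty$.

The coefficient of $u^2$ gives $\dot c_1=0$, and that of $u^0$ gives $\dot y=-(\dot c_2/c_2)y$. Then $\dot S\equiv\dot c_3$. Since $\dot S=0$ at $u=0$, we get $\dot c_3=0$ and $\dot S\equiv0$.

Put $f_0=e^{ay}$ and $f_1=e^{u+ay}$, so that $F_\alpha=f_{\alpha_1}$ and $1+y=(1-p)f_0+pf_1$. After substituting $\dot y$, \eqref{dy} becomes a polynomial relation between $f_0$ and $f_1$. The pair $(f_0,f_1)$ is an invertible affine function of $(e^{ay},y)$, and $e^{ay}$ and $y$ are algebraically independent. The relation thus holds for all $(f_0,f_1)\in\mathbb R^2$. Taking $f_0=f_1=f$, we find
$$(f-1)\Big[\frac{\dot c_2}{c_2}(1-af)+(\dot\Lambda p+\Lambda\dot p)f\Big]=0\quad\text{for all }f.$$
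Hence $\dot c_2=0$, so that $\dot\nu=\dot\mu=\dot\Lambda=0$, and then $\dot p=0$.

If the entries of $\dot B$ are equal, they equal $\dot p=0$. Then \eqref{dy} gives $\dot\pi_{00}+\dot\pi_{01}=\dot\pi_{10}+\dot\pi_{11}=0$, and \eqref{dF} gives $\dot F_\alpha=0$. Finally $0=\dot S=\Lambda\dot\pi_{01}(f_0-1)+\Lambda\dot\pi_{11}(f_1-1)$, so $\dot\pi=0$.

Step 4: By the recursion of Step 1, each $\Phi_n$ is a polynomial in $1/\nu,\iota,\mu,\Lambda,\pi,B$ and $1/\det Q$. At a base point, $\det Q=1-a$. So the value of $\Phi_n$ at a base point is a universal polynomial in the six variables $1/\nu,\iota,\mu,\Lambda,p,1/(1-a)$. Its directional derivative is a universal polynomial in these variables and the direction.

Consider the ideal generated by the differences of the values of $\Phi_n$ at two base points, $n\ge1$, in the ring of polynomials in twelve variables. Consider also the ideal generated by all the directional derivatives. By Hilbert's basis theorem, both are generated by their first $d$ members, for some $d\ge2$. If these members vanish at a point, then all do, and Steps 2 and 3 apply.
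\end{proof}

\section{The estimator for one individual}
From now on, $d$ is the constant of Lemma \ref{ident}.

\subsection{The empirical cumulants}
\begin{lemma}\label{emp}
Assume $H(1)$ and $t\ge N^{4d+1}$. Then $N^{n-1}g_n=\kappa^{(n)}+o_P(1/N)$ for all $n\le d$.
\end{lemma}

\begin{proof}
We work given $\theta\in\Omega_N$. Let $A_{l,n}=\Delta^{-n}\prod_{j=0}^{n-1}(Z^1(I_l)-j)$ and $\bar A_n=M^{-1}\sum_lA_{l,n}$. By Lemma \ref{cum}(iii),
$$\Delta^{-n}\gamma^{(n)}(I_l^n)=z_n+O(1/t),\qquad z_n:=(N\Delta)^{1-n}\kappa^{(n)}(\Delta),$$
and the $z_n$ are bounded. Hence $\Et[\bar A_n]=\mathcal B_n(z_1,\dots,z_n)+O(1/t)$, where $\mathcal B_n$ is the polynomial expressing moments in terms of cumulants.

Lemma \ref{cum}(i) gives $\Et[A_{l,n}^2]\le C$. For $l'\ne l$, the quantity $\Delta^{2n}\mathrm{Cov}_\theta(A_{l,n},A_{l',n})$ is a sum over those partitions of the $2n$ arguments in which some block meets both groups of $n$. By Lemma \ref{cum}(i), each block contributes at most $C\Delta$. For a block meeting both groups, this remains true after summing over $l'$, because the $I_{l'}$ are disjoint. So $\mathrm{Var}_\theta(\bar A_n)\le C/M$.

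Replacing $x$ by $x/\Delta$ in \eqref{gn} shows that $(\Delta^{1-n}g_n)_{n\le d}$ is the image of $(\bar A_n)_{n\le d}$ under the polynomial inverse of $(\mathcal B_n)_{n\le d}$. Thus $\Delta^{1-n}g_n=z_n+O_P(M^{-1/2})$, and
$$N^{n-1}g_n=\kappa^{(n)}+O(1/\Delta)+O_P\big((N\Delta)^{d-1}M^{-1/2}\big).$$
We have $\Delta/N\to\infty$ and $M\sim\Delta^{4d-1}/2$, so the last term is $O_P(\Delta^{-3/2})$.
\end{proof}

\subsection{Definition of the estimator}\label{defest}
Let $\tilde N=g_1/g_2$. Fix compact sets $\Theta_1,\Theta_2,\dots$, each contained in the interior of the next, whose union is $\{(\nu,\mu,\Lambda,p)\in(0,\infty)^3\times(0,1):\Lambda p<1\}$.

A \emph{candidate of level $j$} consists of an integer $N'\ge1$, of $\iota'\in\{0,1\}$ and of an admissible $\eta'=(\mu',\Lambda',\pi',B')$ such that, with $p'=p(\eta')$,
$$(N'/\tilde N,\mu',\Lambda',p')\in\Theta_j,\qquad|\pi'-\pi(p')|\le N'^{-1/3},\qquad\max_{\alpha,\beta}|B'_{\beta\alpha}-p'|\le N'^{-3/4}.$$
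Its \emph{discrepancy} is
$$\max_{n\le d}\big|N'^{\,n-1}g_n-k_n(\iota',\eta')-R_n(\iota',\mu',\Lambda',p')/N'\big|.$$
Let $\hat\jmath$ be the smallest level that has a candidate of discrepancy at most $1/\tilde N$. Among the candidates of level $\hat\jmath+1$, choose one, $(\hat N,\hat\iota,\hat\eta)$, whose discrepancy is within $\tilde N^{-2}$ of the infimum. Let $\hat\mu,\hat\Lambda$ be the first two coordinates of $\hat\eta$, and $\hat p=p(\hat\eta)$. For a given $t$, the vector $(g_1,\dots,g_d)$ takes countably many values, so any such choice is measurable.

\section{The final result for one individual}
\begin{proof}[Proof of Theorem \ref{one}]
We condition on $\theta_{11}=\iota$ and omit $\iota$ from the notation when possible.

Step 1: By Lemmas \ref{second} and \ref{emp}, $N^{n-1}g_n\to k_n(\eta_0)$ in probability for $n\le d$. Hence
$$(N/\tilde N,\mu,\Lambda,\bar\theta_N)\longrightarrow\vartheta:=(k_2(\eta_0)/k_1(\eta_0),\mu,\Lambda,p).$$
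Let $j_0$ be the first index with $\vartheta\in\Theta_{j_0}$. With probability tending to $1$, $(N,\iota,\eta_N)$ is a candidate of level $j_0+1$. Its discrepancy is $o_P(1/N)$, by the same lemmas and the continuity of $R_n$. So $P(\hat\jmath\le j_0+1)\to1$.

Step 2: Consider candidates of level at most $j_0+2$ whose discrepancy tends to $0$, along a subsequence on which the convergences of Step 1 hold almost surely. By the constraints, $(N'/N,\iota',\eta')$ is relatively compact, and each limit point $(\nu,\iota'',\eta'')$ has $\nu>0$ and $\eta''$ a base point. It satisfies $\Phi(\nu,\iota'',\eta'')=\Phi(1,\iota,\eta_0)$. Lemma \ref{ident}(i) then shows that $(N'/N,\iota',\eta')\to(1,\iota,\eta_0)$.

Since $\vartheta\notin\Theta_j$ for $j<j_0$, this implies $P(\hat\jmath\ge j_0)\to1$. So $(N,\iota,\eta_N)$ takes part in the final minimization, and the chosen candidate has discrepancy $o_P(1/N)$. With $\hat\nu=\hat N/N$, it follows that $(\hat\nu,\hat\iota,\hat\eta)\to(1,\iota,\eta_0)$ in probability. When we compare the two candidates, the terms $R_n$ cancel up to $o_P(1/N)$, by continuity. We obtain
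\begin{equation}\label{fit}
\Phi(\hat\nu,\hat\eta)-\Phi(1,\eta_N)=o_P(1/N).
\end{equation}

Step 3: Write $B=p+E$ and regard $\Phi$ as a smooth function of $\xi=(\nu,\mu,\Lambda,p,\pi)$ and $E$. By Lemma \ref{ident}(ii), its partial differential in $\xi$ is injective at the true base point, where $E=0$. Near that point we thus have
$$|\xi-\xi'|\le C|\Phi(\xi,E)-\Phi(\xi',E')|+C|E-E'|.$$
For both candidates we take $E=B-p(\eta)$, which is $O_P(N^{-3/4})$. With \eqref{fit}, this gives
$$V:=(\hat\nu,\hat\eta)-(1,\eta_N)=O_P(N^{-3/4}).$$

Step 4: Both points are therefore within $O_P(N^{-1/2})$ of $(1,\eta_0)$. Let $D\Phi$ be the differential of $\Phi$ at $(1,\eta_0)$. By \eqref{fit} and Taylor's formula,
$$D\Phi(V)=o_P(1/N)+O_P(N^{-5/4}),\qquad\hat p-\bar\theta_N=\dot p(V)+O_P(N^{-5/4}).$$
By Lemma \ref{ident}(ii), the linear forms $\dot\nu,\dot\mu,\dot\Lambda,\dot p$ vanish on the kernel of $D\Phi$. Their values at $V$ are thus bounded by $C|D\Phi(V)|$. So $\hat\nu-1$, $\hat\mu-\mu$, $\hat\Lambda-\Lambda$ and $\hat p-\bar\theta_N$ are all $o_P(1/N)$. The integer $\hat N-N$ is then $o_P(1)$, so it vanishes with probability tending to $1$. The central limit theorem for $\bar\theta_N$ ends the proof.
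\end{proof}

\section{Matrix analysis for a subsample}
We now allow $p=1$. Let $L_i=N^{-1}\sum_k\theta_{ik}$ and $C_i=N^{-1}\sum_k\theta_{ki}$. The trees of $\cT_1$ are paths, so
\begin{equation}\label{k1}
\kappa^0_i=\mu+m\Lambda L_i.
\end{equation}
For $s=0,1,2$, let $x_s=m(G(a)+s\Lambda)$, and let $\omega_s$ be the fraction of the pairs $i<j\le K$ with $\theta_{ij}+\theta_{ji}=s$. Put $\cM^*_n=\sum_s\omega_sx_s^n$.

\begin{lemma}\label{pairs}
For $n\le5$, we have $\big\|\binom K2^{-1}\sum_{i<j\le K}(\kappa_{ij})^n-\cM_n^*\big\|_\Omega\le C/\sqrt{NK}$.
\end{lemma}

\begin{proof}
By Lemmas \ref{count} and \ref{avg}, we may replace $\kappa_{ij}$ by $\kappa^0_{ij}$. In a tree of $\cT_2$, either one label is an ancestor of the other, or their lines split at a free vertex. Summing geometric series gives
\begin{align*}
\kappa^0_{ij}&=\Gamma_{ij}+\Gamma_{ji}+m\Lambda^2\Big[\frac1N\sum_k\theta_{ik}\theta_{jk}+\Big(\frac1{(1-a)^2}-1\Big)L_iL_j\Big],\\
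\Gamma_{ij}&=(\mu+m\Lambda L_i)\Big[\Lambda\theta_{ji}+\frac{\Lambda^2}N\sum_k\theta_{jk}\theta_{ki}+\frac{a\Lambda^2}{1-a}C_iL_j\Big].
\end{align*}
This is a polynomial in $\theta_{ij},\theta_{ji}$ and seven averages over $k$. If each average is replaced by its limit, $p$ or $p^2$, we get $x_{\theta_{ij}+\theta_{ji}}$. Each average is within $CN^{-1/2}$ of its limit in $L^4$. By Taylor's formula,
$$(\kappa^0_{ij})^n=x^n_{\theta_{ij}+\theta_{ji}}+\frac1N\sum_{k\ne i,j}\zeta_{ijk}+O_{L^2}(1/N).$$
Here $\zeta_{ijk}$ is a bounded function of the six off-diagonal entries with indices in $\{i,j,k\}$, and it is centred given $(\theta_{ij},\theta_{ji})$.

Consequently $\E[\zeta_{ijk}\zeta_{i'j'k'}]=0$ unless $\{i',j',k'\}$ contains $k$ and one of $i,j$. Given $(i,j,k)$, this leaves $O(K)$ triples if $k>K$, and $O(N)$ triples if $k\le K$. There are thus $O(K^3N)$ nonzero terms. Dividing by $\binom K2^2N^2$ gives the result.
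\end{proof}

\section{The estimators for a subsample}
In this section we assume $H(q)$ with $q\ge3$, and $t\ge\sqrt N$.

\subsection{Decoupling the windows}
\begin{lemma}\label{dec}
Given $\theta\in\Omega_N$, the observations in $W_1,\dots,W_5$ can be coupled with five independent observations with the same marginal laws, so that they agree with probability at least $1-CN/t^2$.
\end{lemma}

\begin{proof}
Call a family mixed if it has points of types at most $K$ in two different windows. The windows are $\tau$ apart. By Lemma \ref{cum}(ii), the mean number of mixed families is at most $CK^2N^{-1}t^{1-q}\le CN/t^2$. The other families contribute independently to the five windows. In each window, replace the mixed families by an independent copy of their Poisson process. Nothing changes if the original process and its five copies are empty.
\end{proof}

In Lemmas \ref{EV} and \ref{mom}, the statistics are computed from these independent windows. We use the following fact. Let $A^1,\dots,A^n$ be independent random vectors with means $\bar A^l$, whose covariance matrices have operator norm at most $\Sigma$. Then
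\begin{equation}\label{prod}
\mathrm{Var}\Big(\sum_k\prod_{l\le n}A^l_k\Big)\le\sum_{\emptyset\ne J\subset\{1,\dots,n\}}\Sigma^{|J|}\sum_k\prod_{l\notin J}(\bar A^l_k)^2.
\end{equation}
Indeed, expanding around the means gives orthogonal terms indexed by $J$. The covariance matrix of $(\prod_{l\in J}(A^l_k-\bar A^l_k))_k$ is a principal submatrix of a Kronecker product, so its norm is at most $\Sigma^{|J|}$.

\subsection{The first two estimators}
\begin{lemma}\label{EV}
With $v=m^2\Lambda^2p(1-p)$,
$$\|\cE-m\|_\Omega\le\frac C{\sqrt{NK}}+\frac C{\sqrt{Kt}},\qquad\E[\indiq_{\Omega_N}|\cV-v|]\le\frac C{\sqrt K}+\frac{CN}{t\sqrt K}.$$
\end{lemma}

\begin{proof}
On $\Omega_N$, Lemma \ref{cum} gives $\Et[Y^l_i]=\kappa_i+O(t^{-3})$ and $|\mathrm{Cov}_\theta(Y^l_i,Y^l_j)|\le C(\indiq_{\{i=j\}}+1/N)/t$. By \eqref{k1} and Lemma \ref{avg}, $\|\Et[Y^l_i]-\mu-m\Lambda L_i\|_\Omega\le C/N$. The $L_i$ are i.i.d.\ with mean $p$ and variance $p(1-p)/N$, so the first bound follows.

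Let $A^l_i=\sqrt N(Y^l_{2i}-Y^l_{2i-1})$. Its conditional mean is within $CN^{-1/2}$, for $\|\cdot\|_\Omega$, of $\sqrt Nm\Lambda(L_{2i}-L_{2i-1})$. These last variables are i.i.d., with second moment $2v$ and bounded fourth moment. So $\E[\indiq_{\Omega_N}|\Et\cV-v|]\le C/\sqrt K$. Applying \eqref{prod} with $\Sigma=CN/t$,
$$\E[\indiq_{\Omega_N}\mathrm{Var}_\theta\cV]\le\frac CK\Big(\frac Nt+\frac{N^2}{t^2}\Big)\le\frac CK\Big(1+\frac{N^2}{t^2}\Big).\qedhere$$
\end{proof}

\subsection{The moment estimators}
\begin{lemma}\label{mom}
If $\delta\le1$ and $4\Delta_*\le\tau$, then for $1\le n\le5$,
$$\|\cM_n-\cM^*_n\|_\Omega\le C\big(\delta+K^{n-1}\delta^n+(NK)^{-1/2}\big).$$
\end{lemma}

\begin{proof}
We have $\delta\ge t^{-1/2}$, $1\le\Delta_*\le t^{1/6}$ and $N^2\Delta_*/t=K^2\delta^2$. We work given $\theta\in\Omega_N$, in one window $W$, and drop the index $l$.

Step 1: Write $dZ^{i,N}_s=(\kappa_i-\rho_i(s))ds+dU^i_s$, where $U^i$ is centred. The kernel $\chi$ integrates to $0$ in each variable. With $(\chi\rho)(s)=\int_W\chi(s,s')\rho(s')ds'$, we get
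$$\frac\tau NX_{ij}=\iint\chi\,dU^idU^j-\int(\chi\rho_j)dU^i-\int(\chi\rho_i)dU^j+\int(\chi\rho_j)\rho_i.$$
The first term has mean $\int\chi\,d\gamma_{ij}$, and $\chi(s,s')=1$ when $|s-s'|\le\Delta_*$. By Lemma \ref{cum}(ii)--(iv) and $N\le t^2$,
$$\Et[X_{ij}]=\kappa_{ij}+O(t^{-1}+\Delta_*^{-q}+N\Delta_*t^{-2q})=\kappa_{ij}+O(\delta).$$

Step 2: We show that the covariance matrix of $(X_{ij})_{i<j\le K}$ has norm at most $CK^2\delta^2$. It suffices to treat the linear and the quadratic terms separately. After multiplication by $N/\tau$, each linear term has variance at most $CN^2\Delta_*^2t^{-1-2q}\le C\delta^2$. For these terms, we bound the norm by the trace.

The covariance of the quadratic terms of $(i,j)$ and $(i',j')$ is the integral of $\chi\otimes\chi$ against $c_{ii'}c_{jj'}+c_{ij'}c_{ji'}+c_{iji'j'}$. In the first product, bound the second factor $\chi$ by $1$ and integrate out its variables. By Lemma \ref{cum}(i), the result is at most
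$$C\tau\Delta_*(\indiq_{\{i=i'\}}+1/N)(\indiq_{\{j=j'\}}+1/N).$$
The second product is similar. The last measure has mass at most $C\tau N^{1-\#\{i,j,i',j'\}}$ on $W^4$. For fixed $(i,j)$, the sum of these bounds over $(i',j')$ is at most $C\tau\Delta_*$. The norm is therefore at most $C(N/\tau)^2\tau\Delta_*\le CK^2\delta^2$.

Step 3: By Step 1 and independence, $\Et[\cM_n]=\binom K2^{-1}\sum_{i<j}(\kappa_{ij})^n+O(\delta)$. By Step 2 and \eqref{prod}, $\mathrm{Var}_\theta\cM_n\le CK^{-2}\sum_{k=1}^n(K\delta)^{2k}$. We conclude with Lemma \ref{pairs}.
\end{proof}

\section{The final result for a subsample}
\begin{proof}[Proof of Theorem \ref{many}]
We may assume that $r$ is smaller than a fixed small constant. Then $N/(K\sqrt t)\le\delta\le1$, so $K\delta^2\ge N/t$ and $r\ge\sqrt N/t$. In particular $t\ge\sqrt N$, and $t$ is large enough that $4\Delta_*\le\tau$. Working on $\Omega_N$ with independent windows costs a probability at most $Ne^{-cN}+CN/t^2\le Cr$. Also $\|\cE-m\|_\Omega\le Cr$.

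In each case below, the estimator is a function of statistics that are within $Cr$ of their targets in $L^1$. This function is Lipschitz on a fixed neighbourhood of the targets and maps them to $(\mu,\Lambda,p)$. Markov's inequality then gives the bound $Cr/\varepsilon$.

Case 1: $K\delta>1$. The $\omega_s$ are the frequencies of $\binom K2$ i.i.d.\ Binomial$(2,p)$ variables. So, up to errors of order $1/K\le\delta$ in $L^2$,
\begin{equation}\label{targets}
\cM_1^*=m\big((1-a)^{-2}-1\big),\qquad\cM_2^*-(\cM_1^*)^2=2v.
\end{equation}
By Lemmas \ref{EV} and \ref{mom}, the error of $\cM_1$ is $O(r)$. So is the error of $\cV$ or $\cM_2$, whichever defines $\check v$. We conclude by \eqref{plain}, since $\Xi(m,v,a)=(\mu,\Lambda,p)$.

Case 2: $K\delta\le1$ and $p<1$. Now $\check v=(\cM_2-\cM_1^2)/2$, and $\|\cM_n-\cM_n^*\|_\Omega\le Cr$ for all $n\le5$. Outside an event of probability $Ce^{-cK^2}$, we have $\omega_s\ge\E[\omega_s]/2$ for $s=0,1,2$. Then $\cM^*_2-(\cM^*_1)^2\ge c$. Bounded values of $K$ are absorbed in the term $Ce^{-cK^2}$. For larger $K$, formula \eqref{prony} is used except on a further event of probability $Cr$.

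The vector $(m,\cM_1^*,\dots,\cM_5^*)$ lies in a fixed compact set, on which
$$\det(\cM^*_{j+k})_{0\le j,k\le2}=\omega_0\omega_1\omega_2\prod_{s<s'}(x_s-x_{s'})^2\ge c.$$
For these moments, the linear system is solved by the coefficients of
$$x^3+b_2x^2+b_1x+b_0=(x-x_0)(x-x_1)(x-x_2),$$
whatever the weights $\omega_s$. Thus $-b_2/3=m(G(a)+\Lambda)$ and $b_2^2/3-b_1=m^2\Lambda^2$. So \eqref{prony} equals $(\mu,\Lambda,p)$ on the whole compact set and is smooth near it.

Case 3: $K\delta\le1$ and $p=1$. Then \eqref{targets} holds exactly, with $v=0$, and $r\le3/K$. By Lemma \ref{mom} and Chebyshev's inequality, $\check v>K^{-1/2}$ has probability at most $CKr^2\le Cr$. Otherwise \eqref{plain} is used, and we conclude as in Case 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{short}]
We may assume $N/(t\sqrt K)\le1$. Then $t\ge\sqrt N$ and $N/t^2\le N/(t\sqrt K)$, so Lemmas \ref{dec} and \ref{EV} control $\cE$ and $\cV$. By Lemma \ref{cum}(i) and (iv), on $\Omega_N$,
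$$|\Et[\tilde\mu]-\mu|\le C\int_0^{K^{-1/3}}\phi,\qquad\mathrm{Var}_\theta(\tilde\mu)\le CK^{-2/3}.$$
Since $1-\mu/m=a$ and $\Xi$ is smooth near $(m,v,a)$, Markov's inequality gives the result.
\end{proof}

\end{document}
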